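# Explicit Matrices of Minimal Dimension $N^{4/7-\varepsilon}$, with Consequences for Communication Complexity and Threshold Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forster, Krause, Lokam, Mubarakzjanov, Schmitt and Simon [6] bounded the minimal dimension (sign-rank) of a real matrix from below in terms of its operator norm and its smallest entry. For an $N\times N$ matrix their bound never exceeds $\sqrt N$. We prove a lower bound that also uses the fourth Schatten norms of small submatrices and is not subject to this limit. Combining it with Lewko's Szemerédi–Trotter theorem for prime fields, we construct, for every $\varepsilon>0$ and in deterministic time $\mathrm{poly}(N)$, sign matrices of minimal dimension at least $N^{4/7-\varepsilon}$. For a matrix given by a closed formula we obtain $\Omega(N^{9/16}/\log^3N)$. As a consequence, the explicit lower bound $n/2$ on unbounded error communication complexity rises to $(4/7-\varepsilon)n$, and so does the exponent in the lower bounds of [6] for depth-2 threshold circuits.

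## 1 Introduction

Let $M$ be a real matrix without zero entries. Its *minimal dimension* $d(M)$, also called its sign-rank, is the least $d$ for which there are vectors $u_x,v_y\in\mathbb R^d$ with $\mathrm{sign}\langle u_x,v_y\rangle=\mathrm{sign}(M_{x,y})$ for all $x,y$. Lower bounds on $d(M)$ yield lower bounds for probabilistic protocols and threshold circuits. The problem studied here is how large $d(M)$ can be shown to be for an explicit $N\times N$ matrix.

We begin with the earlier work. Paturi and Simon [12] showed that $\log d(M)$ is essentially the unbounded error communication complexity of $M$. Alon, Frankl and Rödl [1] proved $d(M)=\Omega(N)$ for almost all sign matrices. The first polynomial bound for an explicit matrix is Forster's [5] bound of $\sqrt N$ for Hadamard matrices. It was extended to real matrices in [6], and to matrices with a few small entries by Razborov and Sherstov [13]. The available methods are compared in [8]. To our knowledge, no explicit bound of order larger than $\sqrt N$ appears in the literature. The `inner product mod 2` function cannot give one, because Amano has found an upper bound of the same order for it (see [15, Section 7]).

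Our first result is a general lower bound on $d(M)$ (Theorem 2). It shows that a matrix of small operator norm and small minimal dimension contains a small submatrix with an unusually large signed count of 4-cycles.

Our second result consists of two families of matrices with no such submatrix. The first is constructible in polynomial time and has minimal dimension at least $N^{4/7-\varepsilon}$ (Theorem 7). The second is given by a formula and has minimal dimension $\Omega(N^{9/16}/\log^3 N)$ (Theorem 8). Both use an incidence theorem from a recent preprint of Lewko [10]. Theorem 2 does not depend on it.

Finally, we carry these bounds over to communication complexity and depth-2 threshold circuits (Corollary 14).

Several ingredients are borrowed. Normalizing an arrangement before applying a spectral estimate is Forster's idea, and the log-determinant term in our normalization comes from Barthe [2]. The tensor-power computation in Lemma 4 is the one behind Welch's bound [14]. Lifting points to a paraboloid and bounding character sums by additive energy is the method of Bourgain's two-source extractor [3]; see also [9]. The deduction of the energy bound from an incidence theorem is due to Pach and Sharir [11].

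## 2 Definitions and Notations

**Notions and Facts from Linear Algebra** We write $L_p(a)$ for the $p$-norm of a vector and $\|Z\|$ for the operator norm of a matrix. The Schatten norm $\|Z\|_{S_p}$ is the $p$-norm of the vector of singular values. Thus $\|Z\|_{S_2}$ is the Frobenius norm, and
$$\|Z\|_{S_4}^4=\|ZZ^*\|_{S_2}^2=\sum_{x,x',y,y'}Z_{x,y}\overline{Z_{x',y}}Z_{x',y'}\overline{Z_{x,y'}} .$$
We use Hölder's inequality for Schatten norms in the form
$$|\mathrm{tr}(Z_1Z_2Z_3)|\le\|Z_1\|_{S_4}\|Z_2\|_{S_4}\|Z_3\|_{S_2}. \tag{1}$$
We write $Z\preceq Z'$ if $Z'-Z$ is positive semi-definite. By Schur's theorem, an entrywise product of positive semi-definite matrices is positive semi-definite. In particular, the sum of its entries is nonnegative.

**Local Cycle Sums** For a matrix $Z$ indexed by $X\times Y$, let $Z_{S,B}$ be the submatrix with rows $S\subseteq X$ and columns $B\subseteq Y$. For an integer $K\ge1$ define
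$$\Lambda_K(Z):=\max_{1\le|S|,|B|\le K}\frac{\|Z_{S,B}\|_{S_4}^4}{|S|\,|B|}.$$
Note that $\Lambda_K^{1/4}$ is a norm.

**Characters and Energy** For a prime $q$ put $e_q(a)=e^{2\pi ia/q}$. For $x,y\in\mathbb F_p^2$ put $x\cdot y=x_1y_1+x_2y_2$ and $\hat x=(x_1,x_2,x\cdot x)\in\mathbb F_p^3$. The *energy* $E(S)$ of a set $S\subseteq\mathbb F_p^2$ is the number of $(w,x,y,z)\in S^4$ with $\hat w+\hat x=\hat y+\hat z$.

## 3 Bounds on the Minimal Dimension

### 3.1 The Known Bound

**Theorem 1 (Forster et al. [6, Theorem 5]).** *If $M\in\mathbb R^{X\times Y}$ has no zero entries, then*
$$d(M)\ge\frac{\sqrt{|X||Y|}}{\|M\|}\min_{x,y}|M_{x,y}| .$$

Every $N\times N$ matrix satisfies $\|M\|\ge\sqrt N\min|M_{x,y}|$, so the right-hand side is at most $\sqrt N$.

### 3.2 A Lower Bound from Local Cycle Sums

**Theorem 2.** *Let $M\in\mathbb R^{X\times Y}$ with $|X|=|Y|=N$ and $|M_{x,y}|\ge1$ for all $x,y$. Let $\ell=1+\ln N$. Then for every integer $1\le K\le N$,*
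$$d(M)\ \ge\ \min\left\{\frac{NK}{\|M\|^2},\ \ \frac{N}{400\,\big(\ell^2\,\|M\|\,\Lambda_K(M)\big)^{1/3}}\right\}.$$

Every sign matrix has $\Lambda_K(M)\le\|M\|^2$. For square sign matrices, the choice $K=\lceil\|M\|\rceil$ therefore recovers Theorem 1 up to a factor $O(\ell^{2/3})$. We gain as soon as $\Lambda_K(M)$ is much smaller than $\|M\|^2$ for some $K$ much larger than $\|M\|$.

Throughout this subsection let
$$d=d(M),\qquad T=N/d,\qquad\lambda=\|M\|,\qquad\Lambda=\Lambda_K(M).$$
The proof rests on four lemmas. The first, proved in Appendix A, normalizes rows and columns simultaneously.

**Lemma 3.** *There is a matrix $A$ of rank $d$ with the sign pattern of $M$ such that:*

a) *every row and every column $a$ of $A$ satisfies $L_2(a)^2\le3T$ and $L_1(a)\le3\lambda$;*

b) *the orthogonal projections onto the column space and onto the row space of $A$ have all diagonal entries at most $3/T$;*

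c) $\sum_{x,y}A_{x,y}^2\ge NT$.

Fix such an $A$, with singular value decomposition $A=\sum_{i=1}^ds_ie_if_i^\top$. Put $\mu_i=s_i\min\{s_i,T\}$ and
$$G=\sum_i\mu_ie_ie_i^\top,\qquad G'=\sum_i\mu_if_if_i^\top .$$
Since $\mu_i\le s_i^2$ and $\mu_i\le Ts_i$, we have
$$0\preceq G\preceq AA^\top,\qquad \sum_{x'}G_{x,x'}^2\le T^2(AA^\top)_{x,x}\le3T^3\quad\text{for all }x. \tag{2}$$
The same holds for $G'$ with $A^\top A$ in place of $AA^\top$. Define $g>0$ by
$$g^4=\frac1N\max\Big\{\sum_{x,x'}G_{x,x'}^4,\ \sum_{y,y'}(G'_{y,y'})^4\Big\}.$$
We will bound $g$ from below in terms of $\lambda$ and from above in terms of $\Lambda$.

**Lemma 4.** $g^4\ge T^7/(100\lambda^2)$.

*Proof.* Let $p_x=(\sqrt{\mu_i}\,e_i(x))_i$ and $p'_y=(\sqrt{\mu_i}\,f_i(y))_i$. These two families have Gram matrices $G$ and $G'$. For $H_{x,y}=\langle p_x,p'_y\rangle$, the Cauchy–Schwarz inequality gives
$$\sum_{x,y}H_{x,y}^4=\Big\langle\sum_xp_x^{\otimes4},\sum_y(p'_y)^{\otimes4}\Big\rangle\le Ng^4 .$$
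For $s\ge0$ we have $s^2\min\{s,T\}\ge Ts^2-T^3/4$. Hence, by Lemma 3c,
$$\sum_{x,y}A_{x,y}H_{x,y}=\sum_is_i\mu_i\ge NT^2-dT^3/4=\tfrac34NT^2 .$$
On the other hand, Hölder's inequality and Lemma 3a give
$$\Big(\sum A_{x,y}H_{x,y}\Big)^4\le\Big(\sum|A_{x,y}|\Big)^2\Big(\sum A_{x,y}^2\Big)\Big(\sum H_{x,y}^4\Big)\le27N^4\lambda^2Tg^4 .$$
Thus $g^4\ge3T^7/(256\lambda^2)$. □

The next lemma passes from sets of rows to weighted rows. Write $D_\alpha$ for the diagonal matrix with diagonal $\alpha$.

**Lemma 5.** *Let $\alpha\in\mathbb R^X$ be nonnegative and let $B\subseteq Y$ with $|B|\le K$. Then*
$$\|D_\alpha^{1/2}M_{X,B}\|_{S_4}^2\le\sqrt{\Lambda|B|}\,\Big(\sqrt\ell\,L_2(\alpha)+L_1(\alpha)/\sqrt K\Big).$$

*Proof.* The left-hand side equals $\nu(\alpha):=\|M_{X,B}^\top D_\alpha M_{X,B}\|_{S_2}$. The function $\nu$ is a seminorm. It is monotone on nonnegative vectors, because $0\preceq Z\preceq Z'$ implies $\|Z\|_{S_2}\le\|Z'\|_{S_2}$. For $|S|\le K$, the definition of $\Lambda$ gives $\nu(1_S)\le\sqrt{\Lambda|B||S|}$.

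Sort the coordinates so that $\alpha_1\ge\alpha_2\ge\cdots$, and cut them into consecutive blocks of length $K$, the last possibly shorter. The first block of $\alpha$ is $\alpha_K1_{[K]}+\sum_{j<K}(\alpha_j-\alpha_{j+1})1_{[j]}$. Its seminorm is at most $\sqrt{\Lambda|B|}$ times
$$\sum_{j\le K}\alpha_j\big(\sqrt j-\sqrt{j-1}\big)\le\sum_{j\le K}\alpha_j/\sqrt j\le\sqrt\ell\,L_2(\alpha).$$
Every entry of a later block is at most the average of the preceding block. So the later blocks together contribute at most $\sqrt{\Lambda|B|K}\cdot L_1(\alpha)/K$. □

Define the *overlaps* of two rows and of two columns by
$$V_{x,x'}=\sum_y|A_{x,y}||A_{x',y}|,\qquad V'_{y,y'}=\sum_x|A_{x,y}||A_{x,y'}| .$$
For $x\in X$, let $\kappa_x$ be the least number such that, for all $k\le K$, the $k$-th largest entry in row $x$ of $V$ is at most $\kappa_xk^{-1/4}$. Define $\kappa'_y$ from $V'$ in the same way.

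**Lemma 6.** *If $K\ge\lambda^2/T$, then*
$$\sum_{z\in Y}(\kappa'_z)^4\le\frac{864\,\ell\Lambda}{T}\sum_{x,x'}V_{x,x'}G_{x,x'}^2 .$$
*The same holds with the roles of rows and columns exchanged.*

*Proof.* Let $P$ be the matrix with rows $p_x$, and let $Q$ be the matrix with rows $q_y=(s_if_i(y)/\sqrt{\mu_i})_i$. Then $A=PQ^\top$ and $G=PP^\top$. Since $s_i^2/\mu_i=\max\{1,s_i/T\}\le1+s_i^2/T^2$, Lemma 3 gives
$$L_2(q_y)^2\le\sum_if_i(y)^2+(A^\top A)_{y,y}/T^2\le6/T .$$

Fix $z\in Y$ and $k\le K$. Let $B$ index the $k$ largest entries in row $z$ of $V'$, and let $v$ be the smallest of these entries. Put $\alpha_x=|A_{x,z}|$, and let $Q_B$ consist of the rows of $Q$ indexed by $B$. Because $|A_{x,y}|\le M_{x,y}A_{x,y}$,
$$kv\le\sum_{x\in X,\,y\in B}\alpha_x|A_{x,y}|\le\mathrm{tr}\Big((D_\alpha^{1/2}M_{X,B})^\top(D_\alpha^{1/2}P)\,Q_B^\top\Big).$$
We apply (1). By Lemmas 5 and 3a, the assumption on $K$, and the bound on $q_y$, the three factors satisfy
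$$\|D_\alpha^{1/2}M_{X,B}\|_{S_4}^4\le\Lambda k\big(\sqrt{3\ell T}+3\sqrt T\big)^2\le24\,\ell\Lambda Tk,$$
$$\|D_\alpha^{1/2}P\|_{S_4}^4=\sum_{x,x'}\alpha_x\alpha_{x'}G_{x,x'}^2,\qquad\|Q_B\|_{S_2}^4\le36k^2/T^2 .$$
It follows that
$$kv^4\le\frac{864\,\ell\Lambda}{T}\sum_{x,x'}|A_{x,z}||A_{x',z}|\,G_{x,x'}^2 .$$
Now maximize over $k$ and sum over $z$. The second claim follows by transposition. □

*Proof of Theorem 2.* If $K<\lambda^2/T$, then $d>NK/\lambda^2$ and we are done. So assume $K\ge\lambda^2/T$. Put
$$c^4=\frac1N\max\Big\{\sum_x\kappa_x^4,\ \sum_y(\kappa'_y)^4\Big\},\qquad\sigma=\sqrt{3T^3},\qquad\gamma=\sigma K^{-1/4}.$$
By Lemma 4, $\gamma^4\le9T^7/\lambda^2\le900g^4$. Hence $\gamma\le6g$.

Let $h\in\mathbb R^X$ be nonnegative. We apply Hölder's inequality to the $K$ largest entries in row $x$ of $V$, and bound every other entry by $\kappa_xK^{-1/4}$. This gives
$$\sum_{x'}V_{x,x'}h_{x'}\le\kappa_x\Big(\ell^{1/4}L_{4/3}(h)+K^{-1/4}L_1(h)\Big). \tag{3}$$
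Let $g_x$ be the $4$-norm of row $x$ of $G$. By (2), the $2$-norm of that row is at most $\sigma$. We use (3) with two vectors.

- For $h_{x'}=|G_{x,x'}|^3$ we have $L_{4/3}(h)=g_x^3$ and $L_1(h)\le\sigma g_x^2$.
- For $h_{x'}=G_{x,x'}^2$ we have $L_{4/3}(h)\le\sigma g_x$ and $L_1(h)\le\sigma^2$.

By Hölder's inequality, $\frac1N\sum_x\kappa_xg_x^j\le cg^j$ for $0\le j\le3$. Averaging (3) over $x$ therefore gives
$$\frac1N\sum_{x,x'}V_{x,x'}|G_{x,x'}|^3\le cg^2(\ell^{1/4}g+\gamma)\le7\ell^{1/4}cg^3, \tag{4}$$
$$\frac1N\sum_{x,x'}V_{x,x'}G_{x,x'}^2\le c\sigma(\ell^{1/4}g+\gamma)\le7\ell^{1/4}c\sigma g. \tag{5}$$
The same bounds hold for $V'$ and $G'$.

Both $G$ and $AA^\top-G$ are positive semi-definite. So Schur's theorem yields
$$\sum_{x,x'}G_{x,x'}^4\le\sum_{x,x'}G_{x,x'}^3(AA^\top)_{x,x'}\le\sum_{x,x'}|G_{x,x'}|^3V_{x,x'},$$
and likewise for $G'$. Together with (4), this shows $g\le7\ell^{1/4}c$.

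Lemma 6 and (5) give $c^3\le6048\sqrt3\,\ell^{5/4}\Lambda\sqrt T\,g$. Combining these two inequalities,
$$g^2\le343\cdot6048\sqrt3\;\ell^2\Lambda\sqrt T\le4\cdot10^6\,\ell^2\Lambda\sqrt T .$$
Lemma 4 says that $g^2\ge T^{7/2}/(10\lambda)$. Thus $T^3\le4\cdot10^7\,\ell^2\lambda\Lambda\le400^3\,\ell^2\lambda\Lambda$, which is the second bound of the theorem. □

## 4 Two Applications of the New Lower Bound

This section proves the following two theorems.

**Theorem 7.** *For every $\varepsilon>0$ there is a deterministic algorithm that, given a sufficiently large $N$, computes in time $\mathrm{poly}(N)$ a matrix $M_N\in\{-1,+1\}^{N\times N}$ with*
$$d(M_N)\ge N^{4/7-\varepsilon}.$$
*The matrix has a description of $O(\log^2N)$ bits from which each entry is computable in time $\mathrm{polylog}(N)$.*

**Theorem 8.** *Let $p\equiv3\pmod4$ be prime and let $N=p^2-1$. For $x,y\in\mathbb F_p^2\setminus\{0\}$ let*
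$$\mathrm{PAR}_p(x,y)=\mathrm{sign}\,\cos\Big(\frac{2\pi}p\big(x\cdot y+(x\cdot x)(y\cdot y)\big)\Big).$$
*Then $d(\mathrm{PAR}_p)=\Omega(N^{9/16}/\log^3N)$.*

### 4.1 Cycle Sums on the Paraboloid

**Theorem 9 (Lewko [10]).** *There is an absolute constant $C$ such that, for every prime $p$, any $a$ points and $b$ lines in $\mathbb F_p^2$ have at most $C\big((ab)^{2/3}+a+b+ab/p\big)$ incidences.*

The argument of Pach and Sharir turns this into the following bound. We include the deduction in Appendix B.

**Lemma 10.** *If $p\equiv3\pmod4$ and $S\subseteq\mathbb F_p^2$ is nonempty, then $E(S)=O\big(|S|^2\log(2|S|)+|S|^3/p\big)$.*

Let $X\subseteq\mathbb F_p^2$ and let $q$ be a prime. Call a map $\Phi:X\to\mathbb F_q^m$ *faithful* if it is injective and
$$\Phi(w)+\Phi(x)=\Phi(y)+\Phi(z)\quad\text{implies}\quad\hat w+\hat x=\hat y+\hat z .$$
For $\Theta\in\mathbb F_q^{m\times m}$, let $F_\Theta$ be the $X\times X$ matrix with entries $e_q(\Phi(x)^\top\Theta\,\Phi(y))$.

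**Lemma 11.** *If $p\equiv3\pmod4$, $\Phi$ is faithful and $\Theta$ is invertible, then*
$$\Lambda_K(F_\Theta)=O\big(q^{m/2}(\log(2K)+K/p)\big).$$

*Proof.* For $S\subseteq X$, let $r_S(u)$ count the pairs $x,x'\in S$ with $\Phi(x)-\Phi(x')=u$. Faithfulness gives $L_2(r_S)^2\le E(S)$. The matrix $(e_q(u^\top\Theta v))_{u,v\in\mathbb F_q^m}$ is $q^{m/2}$ times a unitary matrix. Hence
$$\|(F_\Theta)_{S,B}\|_{S_4}^4=\sum_{u,v}r_S(u)\,r_B(v)\,e_q(u^\top\Theta v)\le q^{m/2}\sqrt{E(S)E(B)}.$$
Now apply Lemma 10. □

### 4.2 The Exponent 4/7

We want $p\approx K$, so that the term $K/p$ is harmless, and we want $q^m$ to be as small as possible. To achieve both, we take $X$ in a small box and encode its points by their digits. The next lemma then supplies a nearly optimal operator norm.

**Lemma 12.** *Fix an odd prime $q$ and an integer $j\ge1$. Given an injective map $\Phi:X\to\mathbb F_q^m$ with $|X|=N$, one can find in deterministic time $\mathrm{poly}(N,q^m)$ an invertible $\Theta$ with $\|F_\Theta\|=O(N^{1/2+1/(2j)})$.*

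*Proof.* First let $\Theta$ be uniformly random. With indices taken modulo $j$,
$$\mathrm{tr}\,(F_\Theta F_\Theta^*)^j=\sum_{x_1,y_1,\dots,x_j,y_j}e_q\Big(\sum_i\big(\Phi(x_i)-\Phi(x_{i+1})\big)^\top\Theta\,\Phi(y_i)\Big).$$
Let $\Xi$ and $\Psi$ be the $m\times j$ matrices with columns $\Phi(x_i)-\Phi(x_{i+1})$ and $\Phi(y_i)$, respectively. A term has expectation $1$ if $\Xi\Psi^\top=0$, and expectation $0$ otherwise. In the first case, $\mathrm{rank}\,\Xi=\rho$ for some $0\le\rho<j$, and $\mathrm{rank}\,\Psi\le j-\rho$.

If $\mathrm{rank}\,\Xi=\rho$, then some $\rho+1$ of the points $\Phi(x_i)$ affinely span the others. Since $\Phi$ is injective, there are at most $2^jq^{j^2}N^{\rho+1}$ such tuples $(x_i)$. Similarly, at most $2^jq^{j^2}N^{j-\rho}$ tuples $(y_i)$ have $\mathrm{rank}\,\Psi\le j-\rho$. So the expected trace is at most $R:=j4^jq^{2j^2}N^{j+1}$.

The expected number of nonzero vectors in the kernel of $\Theta$ is less than $1$. Therefore
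$$Z(\Theta)=\frac{\mathrm{tr}\,(F_\Theta F_\Theta^*)^j}{2R}+\frac12\,\#\{v\ne0:\Theta v=0\}$$
has expectation less than $1$. A nontrivial kernel contains at least $q-1\ge2$ nonzero vectors. So any $\Theta$ with $Z(\Theta)<1$ is invertible and satisfies $\|F_\Theta\|^{2j}<2R$.

We find such a $\Theta$ by the method of conditional expectations, fixing one entry at a time. The indicator of $\Theta v=0$ equals $q^{-m}\sum_ue_q(u^\top\Theta v)$. Thus $Z$ is an explicit rational combination of at most $N^{2j}+q^{2m}$ additive characters of $\Theta$. Its conditional expectation is obtained by dropping the characters that depend on an entry not yet fixed. The resulting real numbers lie in the fixed field $\mathbb Q(e_q(1))$ and can be compared in polynomial time. □

*Proof of Theorem 7.* Fix an integer $j>1/\varepsilon$, put $b=4^j$, and fix a prime $q$ with $2b<q<4b=b^{1+1/j}$. Constants in this proof may depend on $j$.

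For large $N$ there is a prime $p\equiv3\pmod4$ with $N^{4/7}\le p\le2N^{4/7}$, and we find one by search. Let $X$ consist of the lexicographically first $N$ points of $\{0,\dots,\lceil\sqrt N\rceil-1\}^2$. We also regard $X$ as a subset of $\mathbb F_p^2$.

For $x\in X$, write the three integers
$$x_1,\qquad x_2,\qquad(x_1^2+x_2^2)\bmod p$$
in base $b$, each padded to the number of digits its range requires. Let $\Phi(x)\in\mathbb F_q^m$ be the list of all these digits. Then $b^m=O(Np)$, and so
$$q^{m/2}=O\big(N^{11/14+1/j}\big).$$

The map $\Phi$ is faithful. Indeed, a sum of two digits is less than $q$. So an equation $\Phi(w)+\Phi(x)=\Phi(y)+\Phi(z)$ holds digit by digit over the integers. It then holds for the three encoded integers, and hence modulo $p$.

Take $\Theta$ from Lemma 12. Put $M=q\,\mathrm{Re}\,F_\Theta$ and $M_N=\mathrm{sign}(M)$. Since $q$ is odd, $|\cos(2\pi a/q)|\ge\sin(\pi/(2q))\ge1/q$ for all integers $a$. Thus $|M_{x,y}|\ge1$. Taking real parts increases neither $\|\cdot\|$ nor $\Lambda_K$. For $K=p$, Lemmas 12 and 11 give
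$$\|M\|=O\big(N^{1/2+1/(2j)}\big),\qquad\Lambda_K(M)=O\big(N^{11/14+1/j}\log N\big).$$
The two terms in Theorem 2 are now $\Omega(N^{4/7-1/j})$ and $\Omega(N^{4/7-1/(2j)}/\log N)$. Both exceed $N^{4/7-\varepsilon}$ for large $N$. The matrix is described by $N$, $p$ and $\Theta$. □

### 4.3 The Exponent 9/16

Now let $X=\mathbb F_p^2\setminus\{0\}$, $q=p$ and $\Phi(x)=\hat x$. For $t\in\mathbb F_p$, write $F_t$ for the matrix $F_\Theta$ with $\Theta=tI_3$. Here the operator norm can be estimated directly, as we show in Appendix B.

**Lemma 13.** *If $p\equiv3\pmod4$ and $t\ne0$, then $\|F_t\|\le2p$.*

*Proof of Theorem 8.* The function $a\mapsto\mathrm{sign}\cos(2\pi a/p)$ equals $+1$ on an interval of $(p-1)/2$ residues and $-1$ elsewhere. Its Fourier coefficients satisfy $|c_0|=1/p$ and $|c_t|\le1/|t|$ for $0<|t|<p/2$. We have $\mathrm{PAR}_p=\sum_tc_tF_t$, where $F_0$ is the all-ones matrix.

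Let $K=\lceil p^{9/8}\rceil$. Then $\|F_0\|=N$ and $\Lambda_K(F_0)=K^2$. The triangle inequality and Lemmas 13 and 11 give
$$\|\mathrm{PAR}_p\|=O(p\log p),\qquad\Lambda_K(\mathrm{PAR}_p)=O\big(p^{13/8}\log^4p\big).$$
The two terms in Theorem 2 are therefore $\Omega(p^{9/8}/\log^2p)$ and $\Omega(p^{9/8}/\log^{7/3}p)$. □

## 5 Lower Bounds for Communication and Depth-2 Threshold Circuits

Let $f:\{0,1\}^n\times\{0,1\}^n\to\{-1,+1\}$. Its unbounded error communication complexity satisfies $\mathrm{PComm}(f)\ge\log_2d(f)$ by [12].

Suppose that a depth-2 circuit computes $f$ with $s$ bottom gates and a top threshold gate of unrestricted weights. Theorem 11 of [6] states that $s=\Omega(d(f)/(nW))$ if the bottom gates are threshold gates with integer weights of absolute value at most $W$. It also states that $s=\Omega(d(f)/n)$ if they compute symmetric functions. The explicit bounds obtained there have exponent $n/2$.

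**Corollary 14.** *For every $\varepsilon>0$ there is a family $(f_n)$, computable in time $2^{O(n)}$ and by Boolean circuits of polynomial size, such that for all large $n$:*

a) $\mathrm{PComm}(f_n)\ge(4/7-\varepsilon)n$;

b) *$s\ge2^{(4/7-\varepsilon)n}/W$ for bottom threshold gates with integer weights of absolute value at most $W$;*

c) *$s\ge2^{(4/7-\varepsilon)n}$ for symmetric bottom gates.*

*Now let $n=2\lceil\log_2p\rceil$, and extend $\mathrm{PAR}_p$ by the value $1$ on unused inputs. This function is computable in time $\mathrm{poly}(n)$ given $p$. For it, the three bounds are $9n/16-O(\log n)$, $\Omega(2^{9n/16}/(n^4W))$ and $\Omega(2^{9n/16}/n^4)$.*

*Proof.* Apply the quoted results to the matrix of Theorem 7, taken with $N=2^n$ and with $\varepsilon/2$ in place of $\varepsilon$, and to the matrix of Theorem 8. □

## A Proof of Lemma 3

Take vectors $u_x,v_y\in\mathbb R^d$ that realize $M$. A small perturbation preserves all signs. So we may assume that any $d$ of the $u_x$ are linearly independent, and likewise any $d$ of the $v_y$.

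For $\xi\in\mathbb R^X$ and $\eta\in\mathbb R^Y$, let $A_{x,y}=e^{\xi_x+\eta_y}\langle u_x,v_y\rangle$. This matrix has rank $d$ and the sign pattern of $M$. Put
$$\varphi(\xi)=\frac T2\ln\det\Big(\sum_xe^{2\xi_x}u_xu_x^\top\Big)-\sum_x\xi_x,$$
and define $\psi(\eta)$ from the $v_y$ in the same way. We will minimize
$$\Gamma(\xi,\eta)=\frac1{2T}\sum_{x,y}A_{x,y}^2+\frac1\lambda\sum_{x,y}|A_{x,y}|+\varphi(\xi)+\psi(\eta)-2\sum_x\xi_x-2\sum_y\eta_y .$$

We first show that the minimum is attained. By the Cauchy–Binet formula, the determinant in $\varphi$ equals $\sum_{|I|=d}c_I\exp(2\sum_{x\in I}\xi_x)$ with all $c_I>0$. Keep only the term in which $I$ indexes the $d$ largest coordinates of $\xi$. Their sum is at least $\frac1T\sum_x\xi_x$, so $\varphi$ is bounded below. The same holds for $\psi$. With $w_{x,y}=\xi_x+\eta_y$, it follows that there are constants $c_1>0$ and $c_2$ with
$$\Gamma\ge c_2+\sum_{x,y}\big(c_1e^{w_{x,y}}-2w_{x,y}/N\big).$$
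Each summand is bounded below and tends to infinity as $|w_{x,y}|\to\infty$.

Since $Td=N$, the function $\Gamma$ does not change when a constant is added to all $\xi_x$ and subtracted from all $\eta_y$. We may therefore restrict to the subspace $\sum\xi_x=\sum\eta_y$. On this subspace the linear map $(\xi,\eta)\mapsto w$ is injective. So $\Gamma$ attains a global minimum.

Fix a minimizer, and let $\Pi$ be the projection onto the column space of $A$. Then $\partial\varphi/\partial\xi_x=T\,\Pi_{x,x}-1$. Hence the equation $\partial\Gamma/\partial\xi_x=0$ reads
$$\frac1T\sum_yA_{x,y}^2+\frac1\lambda\sum_y|A_{x,y}|+T\,\Pi_{x,x}=3. \tag{6}$$
All three terms are nonnegative, and the analogous equation holds for columns. This proves a) and b).

For c), write $\sum A_{x,y}^2=\tau^2NT$ with $\tau>0$. Then
$$\sum_{x,y}|A_{x,y}|\le\sum_{x,y}M_{x,y}A_{x,y}\le\lambda\|A\|_{S_1}\le\lambda\sqrt d\,\|A\|_{S_2}=\lambda\tau N .$$
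Summing (6) over $x$ and using $\mathrm{tr}\,\Pi=d$, we get $\tau^2+\tau+1\ge3$. Thus $\tau\ge1$. □

## B Proofs of Lemmas 10 and 13

*Proof of Lemma 10.* Let $a=|S|$. In a quadruple counted by $E(S)$, the point $x=y+z-w$ is determined by the other three, and the equation in the last coordinate becomes $(y-w)\cdot(z-w)=0$. At most $2a^2$ triples have $y=w$ or $z=w$.

Since $-1$ is not a square modulo $p$, no nonzero vector is orthogonal to itself. So in every remaining triple, $wy$ and $wz$ are distinct perpendicular lines. At the cost of a factor $2$, assume that $wy$ contains at least as many points of $S$ as $wz$.

Fix the line $wy$, and suppose that it contains $k\ge2$ points of $S$. There are at most $k$ choices for $y$ and at most $k^2$ choices for $(w,z)$. There are also at most $a$ choices for $(w,z)$, because $w$ is the foot of the perpendicular from $z$. Let $b_k$ be the number of lines that contain at least $k$ points of $S$. Summing over the powers of two with $2\le k\le a$,
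$$E(S)\le2a^2+O\Big(\sum_kb_k\,k\min\{k^2,a\}\Big).$$

Put $k_0=2C(1+a/p)$. For $k\ge k_0$, Theorem 9 gives $kb_k/2\le C\big((ab_k)^{2/3}+a\big)$. Hence $b_k=O(a^2/k^3+a/k)$, and each such $k$ contributes $O(a^2)$.

For $k<k_0$, counting pairs of points gives $b_k=O(a^2/k^2)$. These values of $k$ contribute $O(a^2k_0)=O(a^2+a^3/p)$ in total. □

For Lemma 13 we use the following theorem of Fu [7]. Let $f$ be a Laurent polynomial in $r$ variables over a finite field, and let $\Delta$ be the convex hull of the origin and the exponents of $f$. Suppose that $\dim\Delta=r$. Suppose also that $f$ is *nondegenerate*: for each face of $\Delta$ not containing the origin, the part of $f$ supported on that face has no critical point on the torus $\mathbb G_m^r$ over the algebraic closure. Consider the Artin–Schreier sheaf of $f$, for a nontrivial additive character, tensored with any Kummer sheaf. Then its geometric cohomology with compact support on $\mathbb G_m^r$ vanishes outside degree $r$ and has dimension $r!\,\mathrm{vol}(\Delta)$ in degree $r$.

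*Proof of Lemma 13.* Identify $\mathbb F_p^2$ with $\mathbb F_{p^2}=\mathbb F_p(\sqrt{-1})$ and write $\bar z=z^p$. The entry of $F_t$ at $(x,y)$ is $e_p(f(z,\bar z))$, where $z=x\bar y$ and
$$f(z_1,z_2)=t\Big(\frac{z_1+z_2}2+z_1z_2\Big).$$
Up to a permutation of its columns, $F_t$ is thus a convolution matrix on the group $\mathbb F_{p^2}^*$. Its singular values are the moduli of the sums
$$\sum_{z\ne0}\chi(z)\,e_p(f(z,\bar z)), \tag{7}$$
where $\chi$ runs over the characters of that group.

The sum (7) is taken over the $\mathbb F_p$-points of the two-dimensional torus $\mathrm{Res}_{\mathbb F_{p^2}/\mathbb F_p}\mathbb G_m$. Its summand is the trace function of a rank-one sheaf of weight $0$. Over $\mathbb F_{p^2}$, the torus becomes $\mathbb G_m^2$ with coordinates $z_1,z_2$, and the sheaf attached to $\chi$ becomes a Kummer sheaf.

Here $\Delta$ is the unit square. The vertices other than the origin carry nonconstant monomials of degree at most one in each variable. The two edges avoiding the origin carry $tz_1(\frac12+z_2)$ and $tz_2(\frac12+z_1)$. None of these polynomials has a critical point on the torus, so $f$ is nondegenerate.

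By Fu's theorem, the only nonzero cohomology group is $H_c^2$, and it has dimension $2$. By Deligne's theorem [4], the eigenvalues of the Frobenius of $\mathbb F_p$ on this group have modulus at most $p$. The Grothendieck trace formula now bounds the modulus of (7) by $2p$. □
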